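# Band-FT: Optimal, Dense and Data-independent Fine-tuning by Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse fine-tuning trains a few dense submatrices of a pre-trained model. Yang et al., who introduced S²FT, asked whether such structure can preserve performance and how far it can be pushed. We answer both questions with three theorems.

First, in an analytic network with channel-permutation symmetry, such as a LLaMA-type transformer, one fixed mask is essentially optimal: a cyclic band. For every dataset and almost all pre-trained weights, its Jacobian rank is at least that of every smooth fine-tuning method with the same layerwise budget, including methods designed from the data. The overhead is at most $n+3m$ entries per $m\times n$ matrix. Whenever any such method can reproduce all small full fine-tuning updates of the trained matrices, the band can too.

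Second, we determine the trade-off between the number of dense blocks and the number of parameters in a mask that works for all such networks, up to constant factors in both.

Third, randomly placed dense tiles match unstructured random masks on every monotone submodular measure of capacity, with a sharp error rate. As a consequence, the two have asymptotically the same task-averaged trade-off between learning and forgetting in the linearized model.

## 1 Introduction

Parameter-efficient fine-tuning (PEFT) adapts a large model through a small number of trainable parameters. LoRA [2] places them in two low-rank factors, and sparse fine-tuning places them on a mask of existing weights. Random unstructured masks perform well [1, 4], but they run slowly on hardware built for dense products. A satisfactory mask should have three properties.

**Expressivity**: No other use of the same budget should reach a higher-dimensional set of models.

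**Dense Computation**: The trainable entries should form a small number of dense blocks.

**Data Independence**: The mask should be chosen without inspecting the weights or the task.

S²FT [1] obtains the last two properties. It selects whole channels and gathers them into one submatrix by permuting coupled weight matrices together. Its analysis concerns one layer of a deep linear network, and its memorization guarantee assumes that the task is concentrated on the selected channels. DiaBlo [3] trains diagonal blocks, with guarantees under generic low-rank assumptions on inputs, activations or gradients. Neither result determines what structure costs in a nonlinear network on arbitrary data.

In this work, we show that the permutation symmetry that S²FT uses for speed also governs expressivity. At almost every weight vector, the linear dependencies among the columns of the Jacobian inherit this symmetry. A single dependency inside a band can then be moved around the matrix until it accounts for every frozen entry. Hence a band wastes almost no parameters until it is as expressive as the whole matrix (Theorem 4.1).

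A band of density $p$ takes on the order of $1/p$ dense blocks. Theorem 4.2 gives the price of using fewer. Theorem 4.3 goes beyond dimension: it accounts for update size and forgetting, and it holds at every weight vector.

## 2 Expressivity or Density?

**Setup.** Let $F:\mathbb R^d\to\mathbb R^D$ send the weights $\theta$ to the stacked outputs on a finite dataset. The dataset may contain both new examples and examples to be retained. The trained matrices are $W_\ell\in\mathbb R^{m\times n_\ell}$, with $\ell\in[L]$ and $n_\ell\ge2$. Write $E_\ell$ for the set of entries of $W_\ell$, and put $E_A=\bigcup_{\ell\in A}E_\ell$ and $E=E_{[L]}$. Full fine-tuning (FT) means training all of $E$.

For a mask $S\subseteq E$, let $J_S(\theta)$ be the Jacobian of $F$ in the coordinates $S$. Define
$$\operatorname{rk}(S)=\max_\theta\operatorname{rank}J_S(\theta),\qquad R=\operatorname{rk}(E).$$
Thus $R\le D$ is the dimension of the set of outputs that full FT reaches near generic weights.

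A *method with budget* $\mathbf k=(k_1,\dots,k_L)$ makes each $W_\ell$ a smooth function of $k_\ell$ parameters ranging over an open set. These functions may depend arbitrarily on the pre-trained weights and the data. The *dimension* of the method is the largest Jacobian rank of the map from its parameters to the outputs. LoRA, DoRA and all sparse masks are methods in this sense.

**Observations.** Two examples with one $n\times n$ matrix show that the familiar structures can waste parameters.

*Whole channels and low rank.* Let $F=UWV$ with $U\in\mathbb R^{a\times n}$, $V\in\mathbb R^{n\times a}$ and $a\le n$. Then $R=a^2$. An update of rank below $a$ changes the output by a singular matrix. So LoRA, whole-row selection and whole-column selection each need at least $an=n\sqrt R$ parameters to match full FT.

*Diagonal blocks.* Let $F=(UW,WV)$ with the same shapes, and let $2a$ divide $n$. Then $R=n^2-(n-a)^2=2an-a^2$. A block of side $2a$ has a kernel of dimension at least $a^2$. So the block-diagonal mask with $2an$ entries has rank at most $\frac32an$, which is about $\frac34R$ when $a\ll n$.

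## 3 The Band and Tile Families of Masks

### 3.1 Symmetry from Coupled Structures

A *symmetry* is a permutation $g$ of the coordinates of $\theta$, frozen ones included, such that $F(g\theta)=F(\theta)$ for all $\theta$.

**Assumption 3.1 (Coupled Structure).** The map $F$ is real analytic. Each of the following permutations of $E$ extends to a symmetry:

1. any permutation of the columns of one trained matrix;
2. any permutation of the $m$ rows, applied to all trained matrices at once.

Transformers built from softmax, SwiGLU or GELU, and normalization with a positive stabilizer are analytic. Take the trained matrices to be the Down projections. A permutation of the columns of one of them is undone by permuting the Up and Gate projections of that block. A permutation of the rows is undone by relabeling the residual stream throughout the model.

With standard multi-head attention we may also include the Output projection of each head, whose columns are coupled to that head's Value projection. These are the modules that S²FT trains. The assumption places no condition on the dataset.

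### 3.2 Band Selection

Index the entries of an $m\times n$ matrix by $\mathbb Z_m\times\mathbb Z_n$. The *offset* of $(i,j)$ is the fractional part of $i/m-j/n$. For a budget $k$, put $w=\lceil k/(n-1)\rceil$ and
$$B(k)=\Big\{(i,j):\ \operatorname{offset}(i,j)<\frac wm+\frac2n\Big\}.$$
**Band-FT** trains the union $B(\mathbf k)$ of these bands over the trained matrices. By Lemma B.2,
$$|B(k)|\le k+n+3m,$$
and $B(k)$ is covered by $K$ dense blocks of total area at most $k+mn/K+3(m+n)$. For a $4096\times14336$ Down projection, $n+3m$ is below $0.05\%$ of the matrix.

### 3.3 Tile Selection

For this family, each trained matrix has a set of row channels and a set of column channels. Different matrices may share channel sets, but no set is used both for rows and for columns. In a transformer, this holds for all seven projections after transposing them so that the rows index the residual stream.

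Let $M$ divide the size of every channel set, and let $0<p\le1$.

- The **unstructured mask** $S_{\rm iid}$ keeps each entry independently with probability $p$.
- The **tile mask** $S_{\rm tile}$ splits each channel set, independently and uniformly, into $M$ equal groups. This cuts every matrix into $M^2$ tiles. Each tile is kept independently with probability $p$.

Both masks have expected size $k=p|E|$. Wherever the channels can be co-permuted as in [1], a single permutation before training makes the tiles contiguous.

## 4 Theoretical Analysis

### 4.1 Optimal Expressivity

Define
$$R^*(\mathbf k)=\min_{A\subseteq[L]}\Big(\operatorname{rk}(E_A)+\sum_{\ell\notin A}k_\ell\Big).$$

**Theorem 4.1 (Optimality of the Band).** Suppose Assumption 3.1 holds. For almost every $\theta$ and every budget $\mathbf k$, the following hold.

**(a)** Every method with budget $\mathbf k$ has dimension at most $R^*(\mathbf k)$, whereas
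$$\operatorname{rank}J_{B(\mathbf k)}(\theta)\ge R^*(\mathbf k).$$

**(b)** If $R^*(\mathbf k)=R$, there is a smooth map $\Delta\mapsto\Delta'$, defined for all small $\Delta\in\mathbb R^E$ and sending $0$ to $0$, such that
$$\operatorname{supp}\Delta'\subseteq B(\mathbf k)\qquad\text{and}\qquad F(\theta+\Delta')=F(\theta+\Delta).$$
If $R^*(\mathbf k)<R$, no method with budget $\mathbf k$ reaches $F(\theta+\Delta)$ for all small $\Delta$.

**(c)** Some budget with $\sum_\ell k_\ell=R$ satisfies $R^*(\mathbf k)=R$.

In particular, a band no larger than LoRA of rank $r+3$ has at least the dimension of LoRA of rank $r$, on every dataset. The first observation in Section 2 shows that no such statement holds in the opposite direction. The equality in (b) is exact for the nonlinear network, so it reproduces the effect of full FT on new and retained examples alike.

### 4.2 The Price of Few Blocks

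Consider one $n\times n$ matrix. Fix an integer $1\le s<n$, and put $p=s/n$ and $R_0=pn^2$. Call a mask $S$ *universal* if $\operatorname{rk}(S)=R$ for every network that satisfies Assumption 3.1 and has $R\le R_0$.

A *block* is the product of a set of rows and a set of columns. A *$(K,c)$-mask* is a union of at most $K$ blocks whose areas sum to at most $cR_0$. Put
$$\Psi(K,c)=\min(K,c)\,\big(2+|\log(K/c)|\big).$$

**Theorem 4.2 (Blocks versus Parameters).**

**(a)** If a universal $(K,c)$-mask exists, then $\Psi\big(K,(1+1/s)^2c\big)\ge\log(1/p)$. This is already necessary for three-layer linear networks.

**(b)** If $K,c$ are positive integers with $\Psi(K,c)\ge\log(1/p)$, then a universal $(9K,8c)$-mask exists. When $K\le c$, a universal $(K,8c)$-mask exists.

As $p\to0$, the theorem and the block cover of Section 3.2 give the following values.

| Number of blocks | Smallest overhead $c$ |
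|---|---|
| $1$, as in S²FT | $\Theta(1/p)$ |
| a fixed $K$ | $\Theta(Kp^{-1/K})$ |
| $\Theta(\log(1/p))$ | $\Theta(\log(1/p))$ |
| $p^{-\gamma}$, for fixed $0<\gamma\le1$ | $\Theta(1/\gamma)$ |
| $\lceil1/(\varepsilon p)\rceil$ | at most $1+\varepsilon+6/s$ |

### 4.3 Learning and Forgetting

Rank ignores the size of an update. To account for it, fix any matrix $J\in\mathbb R^{D\times E}$ and any positive semidefinite $H\in\mathbb R^{E\times E}$. They represent the Jacobian on the new task and the Fisher matrix on the old one. Let the residual target $y$ be independent of the mask, with $\mathbb E[yy^\top]\preceq I$. For $\mu\ge0$ and $\lambda>0$, define
$$\mathcal L(S)=\mathbb E_y\min_{\operatorname{supp}\Delta\subseteq S}\Big(\|y-J\Delta\|^2+\mu\,\Delta^\top H\Delta+\lambda\|\Delta\|^2\Big).$$
As $\mu$ and $\lambda$ vary, these values describe the trade-off among training loss, forgetting and update size.

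**Theorem 4.3 (Tiles Match Unstructured Sparsity).** There is an absolute constant $C$ such that the following hold whenever $T:=pM\ge16$.

**(a)** For every monotone submodular $f:2^E\to\mathbb R$ with $f(\emptyset)=0$,
$$\big|\mathbb Ef(S_{\rm tile})-\mathbb Ef(S_{\rm iid})\big|\le\frac C{\sqrt T}\,\mathbb Ef(S_{\rm iid}).$$
For $p\le1/2$, the order $T^{-1/2}$ cannot be improved.

**(b)** With $k=p|E|$ and $\Lambda=\log\big(1+\operatorname{tr}(J^\top J+\mu H)/(\lambda|E|)\big)$,
$$\big|\mathbb E\mathcal L(S_{\rm tile})-\mathbb E\mathcal L(S_{\rm iid})\big|\le Ck\,(1+\Lambda)\,\frac{\log T}{\sqrt T}.$$

This theorem needs no symmetry, genericity or incoherence, and $C$ is independent of width and depth. Part (a) covers the Jacobian rank at any given weights. It also covers the information capacity $\log\det(I+J_S^\top J_S/\lambda)$. The scale $k$ in (b) is the largest loss reduction that $k$ parameters can achieve on such targets.

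A row of length $n$ has $pn$ trainable entries on average, and a tile has width $pn/T$. So tiles are asymptotically free as long as their width is $o(pn)$. They cannot be much wider than $pn$: when $T<1$, any $pM^2$ tiles miss at least a fraction $1-T$ of the rows.

## 5 Related Work

**Sparse Fine-tuning.** The question studied here and the use of coupled permutations come from S²FT [1]. The closest theory is that of DiaBlo [3]. It proves that diagonal blocks solve one-layer least squares with generic low-rank inputs, using fewer parameters than LoRA. It also transfers stationarity from the blocks to the full matrix when activations and output gradients are generic and of low rank. Section 2 shows that diagonal blocks do not satisfy Theorem 4.1. Xu and Zhang [4] analyze random masks in linear regression and observe that column masks perform worse. SVFT [8] uses banded patterns in the singular basis. Wang and Jiang [9] study how a change of basis affects the best sparse edit.

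**Reparameterized Fine-tuning.** Zeng and Lee [5] bound the LoRA rank needed to represent a target network. Work on intrinsic dimension [6, 7] trains in random subspaces of the weights. Theorem 4.1 shows that a fixed coordinate subspace attains the dimension of the best layerwise subspace, up to the stated overhead.

**Symmetric Matroids.** Matroids invariant under vertex permutations were studied by Kalai [10], and their bipartite and algebraic versions by Király, Rosen and Theran [11]. Repeatedly completing copies of a circuit is the weak saturation process of Bollobás [13]. Our second example is the bipartite rigidity matroid of [12], and Lemma B.5 is the standard shifting argument in that subject. Symmetry is known to make random subsets nearly optimal for erasure codes [14], and random graphs are nearly optimal for rigidity in a range of dimensions [15]. Proposition B.3 gives one deterministic subset for all the symmetric matroids considered here.

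**Correlated Sampling.** The correlation gap [18] bounds the advantage of correlated over independent sampling for submodular functions. Theorem 4.3 is a two-sided comparison with ratio tending to one. Its proof combines Lindeberg replacement with the idea of conditioning on a small random set, known as pinning [16].

## 6 Conclusion

Dense structure need not cost expressivity. A fixed band locally matches every layerwise PEFT method, and dense tiles match unstructured masks in the task-averaged linearized model. The cost lies in using very few blocks, and Theorem 4.2 determines that cost.

## References

[1] X. Yang, J. Leng, G. Guo, J. Zhao, R. Nakada, L. Zhang, H. Yao, B. Chen. S²FT: Efficient, scalable and generalizable LLM fine-tuning by structured sparsity. NeurIPS 2024. arXiv:2412.06289.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR 2022.

[3] S. Gurses et al. DiaBlo: Diagonal blocks are sufficient for finetuning. arXiv:2506.03230.

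[4] J. Xu, J. Zhang. Random masking finds winning tickets for parameter efficient fine-tuning. ICML 2024.

[5] Y. Zeng, K. Lee. The expressive power of low-rank adaptation. ICLR 2024.

[6] C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR 2018.

[7] A. Aghajanyan, S. Gupta, L. Zettlemoyer. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. ACL 2021.

[8] V. Lingam et al. SVFT: Parameter-efficient fine-tuning with singular vectors. NeurIPS 2024.

[9] Z. Wang, H. Jiang. How programmable is a neural network? A theory of sparse weight editing. arXiv:2612.41978.

[10] G. Kalai. Symmetric matroids. J. Combin. Theory Ser. B, 1990.

[11] F. Király, Z. Rosen, L. Theran. Algebraic matroids with graph symmetry. arXiv:1312.3777.

[12] G. Kalai, E. Nevo, I. Novik. Bipartite rigidity. Trans. Amer. Math. Soc., 2016.

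[13] B. Bollobás. Weakly k-saturated graphs. Beiträge zur Graphentheorie, 1968.

[14] S. Kudekar et al. Reed–Muller codes achieve capacity on erasure channels. arXiv:1601.04689.

[15] Y. Peled, N. Peleg. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127.

[16] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[17] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.

[18] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. SODA 2010.

## A Limitations

Theorem 4.1 is local, requires analytic activations, and excludes a null set of weights. It does not bound the norm of the band update or the time needed to find it. Theorem 4.3(b) does account for norms, but it concerns tile masks, a linearized model and an average over targets. Remark B.7 shows that a single target can distinguish tiles from unstructured masks. We report no experiments.

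## B Proofs for Theoretical Results in Section 4

### B.1 Notation

For a set function $f$, write $f(X\mid Y)=f(X\cup Y)-f(Y)$. If $f$ is monotone and submodular, then $f(X\mid Y)$ is nonnegative, subadditive in $X$, and nonincreasing in $Y$.

For a matroid, $\operatorname{cl}(S)$ is the set of elements spanned by $S$, and a circuit is a minimal dependent set. Working *modulo* $Y$ means using the contracted rank function $\operatorname{rk}(\cdot\mid Y)$. A matroid on $E$ is *symmetric* if its rank function is invariant under the permutations in Assumption 3.1.

### B.2 Proofs for Band Selection

**Lemma B.1 (Generic Symmetry).** Under Assumption 3.1, there is an open set $\Theta$ of full measure on which $\operatorname{rank}J_S(\theta)=\operatorname{rk}(S)$ for all $S\subseteq E$. Moreover, $\operatorname{rk}$ is the rank function of a symmetric matroid.

*Proof.* For each $S$ with $\operatorname{rk}(S)>0$, some minor of $J_S$ of order $\operatorname{rk}(S)$ is a nonzero analytic function. Its zero set is closed and null. Remove these finitely many sets to obtain $\Theta$. At any point of $\Theta$, the function $\operatorname{rk}$ is the rank function of the columns of $J_E$.

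Let $g$ be a symmetry that moves coordinate $e$ to $g(e)$. Differentiating $F(g\theta)=F(\theta)$ gives $(\partial_{g(e)}F)(g\theta)=(\partial_eF)(\theta)$. So $J_{gS}(g\theta)$ and $J_S(\theta)$ have equal rank. Maximizing over $\theta$ gives $\operatorname{rk}(gS)=\operatorname{rk}(S)$. ∎

**Lemma B.2 (Size of the Band).** We have $|B(k)|\le k+n+3m$. For each integer $K\ge1$, the band is covered by at most $K$ blocks of total area at most $k+mn/K+3(m+n)$.

*Proof.* Replacing $w$ by $\bar w=\min(w,m)$ leaves the band unchanged, and
$$\bar wn=\bar w(n-1)+\bar w\le k+n+m.$$
Each column has $\bar w$ entries with offset below $\bar w/m$. Each row has at most two entries with offset in $[\bar w/m,\bar w/m+2/n)$. Thus $|B(k)|\le\bar wn+2m$, which proves the first claim.

Split the columns into at most $K$ consecutive runs of length at most $b=\lceil n/K\rceil$. For the rows $i$ that the band meets in one run, the points $i/m$ lie in a half-open arc of length $\bar w/m+(b+1)/n$. There are at most $\bar w+(b+1)m/n+1$ such rows. One block per run therefore gives total area at most $\bar wn+(b+1)m+n$, which is within the stated bound. ∎

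The next proposition is the main step.

**Proposition B.3 (Bands in Symmetric Matroids).** In every symmetric matroid on $E$, we have $\operatorname{rk}(B(\mathbf k))\ge R^*(\mathbf k)$.

*Proof.* Write $B=B(\mathbf k)$ and $w_\ell=\lceil k_\ell/(n_\ell-1)\rceil$. Let
$$A=\{\ell:E_\ell\subseteq\operatorname{cl}(B)\}.$$
For $\ell\notin A$ we have $w_\ell<m$, since otherwise $E_\ell\subseteq B$. Define the *core*
$$\mathcal C=\bigcup_{\ell\notin A}\big\{(i,j)\in E_\ell:\ j\ne0,\ \operatorname{offset}(i,j)<w_\ell/m\big\}\subseteq B.$$
For $\ell\notin A$, the core has exactly $w_\ell$ cyclically consecutive entries in each column $j\ne0$ of $W_\ell$. Hence $|\mathcal C|\ge\sum_{\ell\notin A}k_\ell$. If $\mathcal C$ is independent modulo $E_A$, then
$$\operatorname{rk}(B)\ge\operatorname{rk}(E_A)+|\mathcal C|\ge R^*(\mathbf k).$$

Suppose instead that $\mathcal C$ contains a circuit $Z$ modulo $E_A$. Choose a matrix $\ell\notin A$ and a column $j_0$ of it that meets $Z$. Write $w=w_\ell$ and $n=n_\ell$. Let $e_0=(i_0,j_0)$ be the entry of $Z$ in this column with the largest offset. The other entries of $Z$ in this column lie in rows $i_0-1,\dots,i_0-w+1$, and
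$$e_0\in\operatorname{cl}\big(E_A\cup(Z\setminus\{e_0\})\big).\tag{1}$$

We claim that every $(i,j)\in E_\ell$ satisfies
$$(i,j)\in\operatorname{cl}\big(B\cup\{(i-1,j),\dots,(i-w+1,j)\}\big).\tag{2}$$
Choose $t\in\{0,\dots,m-1\}$ with $t\equiv i-i_0\pmod m$, and apply three permutations in turn.

1. *Rotate.* Shift all rows by $t$. In each matrix $\ell'$, shift the columns by $\sigma_{\ell'}=\lfloor tn_{\ell'}/m\rfloor$. Modulo one, this increases the offsets in that matrix by a number in $[0,1/n_{\ell'})$. The image of $\mathcal C$ avoids column $\sigma_\ell$ of $W_\ell$.

2. *Vacate column $j$.* Write $j\equiv\sigma_\ell+v\pmod n$ with $0\le v<n$. In $W_\ell$, move the columns $\sigma_\ell+1,\dots,\sigma_\ell+v$ back by one position, and move column $\sigma_\ell$ to $j$. The offset of each core entry increases by $0$ or $1/n$. The image of $\mathcal C$ now avoids column $j$ of $W_\ell$. It lies in $B$, because the total increase in each matrix $\ell'$ is below $2/n_{\ell'}$.

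3. *Swap.* Exchange column $j$ of $W_\ell$ with the current position of column $j_0$.

The composite preserves the matroid and the set $E_A$. It sends $e_0$ to $(i,j)$. It sends the other entries of $Z$ in the column of $e_0$ into $\{(i-1,j),\dots,(i-w+1,j)\}$. Step 3 does not move the remaining entries of $Z$, so they end in $B$. Since $E_A\subseteq\operatorname{cl}(B)$, applying the composite to (1) proves (2).

Every column of $W_\ell$ has $w$ cyclically consecutive entries in $B$. Starting from them and applying (2) row by row puts the whole column in $\operatorname{cl}(B)$. Thus $E_\ell\subseteq\operatorname{cl}(B)$, which contradicts $\ell\notin A$. ∎

**Proof of Theorem 4.1.** Fix $\theta\in\Theta$.

(a) Fix $A\subseteq[L]$ and any parameter value of a method. By the chain rule, the Jacobian columns for the matrices in $A$ lie in the column space of $J_{E_A}$ at the current weights. That space has dimension at most $\operatorname{rk}(E_A)$. There are $\sum_{\ell\notin A}k_\ell$ other columns. Minimizing over $A$ gives the upper bound. Lemma B.1 and Proposition B.3 give the lower bound.

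(b) The map $\Phi(\Delta)=F(\theta+\Delta)$ on $\mathbb R^E$ has constant rank $R$ near $0$. By the constant rank theorem, it maps a small neighborhood of $0$ onto an embedded $R$-dimensional manifold $\mathcal M$.

If $R^*(\mathbf k)=R$, then by (a) the restriction of $\Phi$ to $\mathbb R^{B(\mathbf k)}$ is a submersion into $\mathcal M$ at $0$. It therefore has a smooth local right inverse $\rho$ with $\rho(\Phi(0))=0$. Take $\Delta'=\rho(\Phi(\Delta))$.

If $R^*(\mathbf k)<R$, choose a linear map $\pi:\mathbb R^D\to\mathbb R^R$ such that $\pi J_E(\theta)$ has rank $R$. The image under $\pi\circ\Phi$ of any neighborhood of $0$ has nonempty interior. The output map of a method, composed with $\pi$, has rank below $R$ everywhere. By Sard's theorem its image is null, so the method misses some of these outputs.

(c) Take $k_\ell=\operatorname{rk}(E_\ell\mid E_{[\ell-1]})$. These numbers sum to $R$. Submodularity gives $\operatorname{rk}(E_A)\ge\sum_{\ell\in A}k_\ell$ for every $A$. Hence $R^*(\mathbf k)=R$. ∎

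**Remark B.4 (Shared Columns).** The Up, Gate and Down projections of a block share their hidden channels, so together they do not satisfy Assumption 3.1. However, each matrix satisfies it separately, after transposition, with symmetries that preserve the entry set of every other matrix. So $\operatorname{rk}(\cdot\mid E_{[\ell-1]})$ is a symmetric matroid on $E_\ell$. Apply Proposition B.3 to these matroids in turn, with the budgets from (c). The bands then span $E$, and they locally reproduce full FT with at most $R+\sum_\ell(n_\ell+3m)$ entries.

### B.3 Proofs for the Number of Blocks

Here rows and columns are numbered from $1$ to $n$.

**Lemma B.5.** In a symmetric matroid of rank at most $R_0$ on $[n]\times[n]$, the set $\{(i,j):ij\le R_0\}$ spans.

*Proof.* If $ij>R_0$, the rectangle $[i]\times[j]$ is dependent, so one of its entries is spanned by the others. By permuting its rows and columns, the same holds for the corner $(i,j)$. Induct on $i+j$. ∎

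**Proof of Theorem 4.2.**

(a) Let the blocks have sizes $x_t\times y_t$ for $t\in[K]$, allowing empty blocks. Put $\kappa=1+1/s$. For real $\alpha\in[s,n]$, set $a=\lfloor\alpha\rfloor$ and $b=\lfloor R_0/\alpha\rfloor$. Both lie in $[s,n]$, so $\alpha\le\kappa a$ and $R_0/\alpha\le\kappa b$.

Consider $F=UWV$ with $U\in\mathbb R^{a\times n}$ and $V\in\mathbb R^{n\times b}$. It satisfies Assumption 3.1 and has $R=ab\le R_0$. An $x\times y$ block has rank at most $\min(x,a)\min(y,b)$. Universality and subadditivity of rank give
$$1\le\sum_t\min\Big(\frac{x_t}a,1\Big)\min\Big(\frac{y_t}b,1\Big)\le\sum_t\min\Big(\frac{\kappa x_t}\alpha,1\Big)\min\Big(\frac{\kappa y_t\alpha}{R_0},1\Big).\tag{3}$$

Let $\psi(z)=\min(z,1)(2+|\log z|)$ and $\psi(0)=0$. Splitting the integral at $\alpha=x$ and $\alpha=R_0/y$ shows that
$$\int_0^\infty\min\Big(\frac x\alpha,1\Big)\min\Big(\frac{y\alpha}{R_0},1\Big)\frac{d\alpha}\alpha=\psi\Big(\frac{xy}{R_0}\Big).$$
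The derivative of $\psi$ is $1+\log(1/z)$ on $(0,1]$ and $1/z$ on $[1,\infty)$. So $\psi$ is increasing and concave. Integrating (3) over $[s,n]$ against $d\alpha/\alpha$ and applying Jensen's inequality gives
$$\log\frac1p\le\sum_t\psi\Big(\frac{\kappa^2x_ty_t}{R_0}\Big)\le K\psi\Big(\frac{\kappa^2c}K\Big)=\Psi(K,\kappa^2c).$$

(b) Put $N=\min(K,c)$ and $q=p^{-1/N}$. The hypothesis says that $Nq\le e^2\max(K,c)$. Let $a_t=sq^t$, so that $a_0=s$ and $a_N=n$. Define
$$\Gamma_t=\{(i,j)\in[n]^2:\ i\le a_t,\ j\le R_0/a_{t-1}\},\qquad t\in[N].$$
Each $\Gamma_t$ is a block of area at most $qR_0$. If $ij\le R_0$, then $(i,j)\in\Gamma_t$ for the least $t\ge1$ with $i\le a_t$. By Lemma B.5, the union of these blocks is universal.

If $K\le c$, this union has $K$ blocks of total area at most $e^2cR_0\le8cR_0$.

Suppose $c<K$. The matroid restricted to $\Gamma_t$ is symmetric and has rank at most $R_0$. By Proposition B.3, the band with budget $R_0$ inside $\Gamma_t$ spans $\Gamma_t$. By Lemma B.2, that band is covered by $\lceil q\rceil$ blocks of total area at most $2R_0+6n\le8R_0$. If $\Gamma_t$ has only one column, we keep it whole, which also meets these bounds. Altogether we use at most $c(q+1)\le9K$ blocks, of total area at most $8cR_0$. ∎

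### B.4 Proofs for Tile Selection

We first group the channels on one side only.

**Lemma B.6 (Tying Channels).** Let $U_1,\dots,U_r$ be disjoint finite sets of channels, with sizes divisible by $M$. Each channel $a\in U_\alpha$ owns the elements $\{a\}\times Y_\alpha$, where $Y_\alpha$ is finite. Define two random sets of elements.

- $S^0$ keeps each element independently with probability $p$.
- $S^1$ splits each $U_\alpha$ uniformly into $M$ equal groups. For each group $G\subseteq U_\alpha$ and each $y\in Y_\alpha$, it keeps $G\times\{y\}$ independently with probability $p$.

If $T=pM\ge16$, then every monotone submodular $f$ with $f(\emptyset)=0$ satisfies
$$|\mathbb Ef(S^1)-\mathbb Ef(S^0)|\le C_0T^{-1/2}\,\mathbb Ef(S^0),$$
where $C_0$ is an absolute constant.

*Proof.* Average $f$ over all permutations of the channels within each $U_\alpha$. This preserves the hypotheses and both expectations. We may therefore assume that $f$ is invariant under these permutations and that the groups are fixed.

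For $t\in[M]$, let $G_t$ be the union of the $t$-th groups of all the $U_\alpha$. Let $Q_t$ be the set of elements owned by $G_t$. Take $S^0$ and $S^1$ independent. For $i\in\{0,1\}$, put
$$X_t^i=S^i\cap Q_t,\qquad X^i_{\le t}=X_1^i\cup\dots\cup X_t^i,\qquad\varphi_i(t)=\mathbb Ef(X^i_{\le t}).$$
By invariance and submodularity, $\varphi_i$ is nondecreasing and concave, with $\varphi_i(0)=0$. We must compare $\varphi_0(M)$ with $\varphi_1(M)$.

Put $h_*=\lfloor\sqrt T\rfloor$ and $M'=M-h_*-1$. Since $M\ge T\ge16$, we have $M'\ge M/2$. We reserve the last $h_*+1$ groups for conditioning. For $0\le h\le h_*+1$, define
$$P_h=Q_{M'+1}\cup\dots\cup Q_{M'+h},\qquad\Phi_i(h)=\mathbb Ef(X^i_{\le M'}\cup P_h).$$

**Step 1: the reserved groups have a small effect.** We show that
$$\frac{M'}M\,\varphi_i(M)\le\Phi_i(h)\le\Big(1+\frac h{pM'}\Big)\varphi_i(M).\tag{4}$$
The lower bound follows from monotonicity and concavity. For $t>M'$, Lemma C.1, invariance and concavity give
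$$p\,\mathbb Ef(Q_t\mid X^i_{\le M'})\le\mathbb Ef(X^i_t\mid X^i_{\le M'})=\varphi_i(M'+1)-\varphi_i(M')\le\frac{\varphi_i(M)}{M'}.$$
Subadditivity now gives the upper bound.

**Step 2: replacing one group.** For $t\le M'$, let
$$Z_t=X^1_{\le t-1}\cup X^0_{t+1}\cup\dots\cup X^0_{M'}.$$
For $a\in G_t$, let $\xi_a^i$ be the part of $X_t^i$ owned by $a$. It is independent of $Z_t$, and its law does not depend on $i$. Hence
$$u_t(h)=\sum_{a\in G_t}\mathbb Ef(\xi_a^i\mid Z_t\cup P_h)$$
does not depend on $i$. We claim that, for $0\le h\le h_*$ and both values of $i$,
$$u_t(h+1)\le\mathbb Ef(X_t^i\mid Z_t\cup P_h)\le u_t(h).\tag{5}$$

The upper bound is subadditivity. For the lower bound, let $Q_t^{-a}$ be the set of elements owned by $G_t\setminus\{a\}$. Adding the sets $\xi_a^i$ one at a time and using submodularity gives
$$f(X_t^i\mid Z_t\cup P_h)\ge\sum_{a\in G_t}f(\xi_a^i\mid Z_t\cup P_h\cup Q_t^{-a}).$$
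Exchange the channels of $G_t\setminus\{a\}$ with distinct channels of $G_{M'+h+1}$ from the same sets $U_\alpha$. This permutation fixes $\xi_a^i$, $Z_t$ and $P_h$, and it sends $Q_t^{-a}$ into $Q_{M'+h+1}$. By invariance and submodularity, the term for $a$ is at least $f(\xi_a^i\mid Z_t\cup P_{h+1})$. This proves (5).

**Step 3: choosing $h$.** Replace $X_t^0$ by $X_t^1$ for $t=1,\dots,M'$ in turn. By (5),
$$|\Phi_1(h)-\Phi_0(h)|\le\sum_{t\le M'}\big(u_t(h)-u_t(h+1)\big).$$
Sum this over $h=1,\dots,h_*$. Then use (5) with $h=0$, followed by submodularity:
$$\sum_{h=1}^{h_*}|\Phi_1(h)-\Phi_0(h)|\le\sum_tu_t(1)\le\sum_t\mathbb Ef(X_t^0\mid Z_t)\le\sum_t\mathbb Ef(X_t^0\mid X^0_{t+1}\cup\dots\cup X^0_{M'})=\varphi_0(M').$$
So some $h\in[h_*]$ has $|\Phi_1(h)-\Phi_0(h)|\le\varphi_0(M)/h_*$. Together with (4), this yields
$$\frac{M'/M-1/h_*}{1+h_*/(pM')}\,\varphi_0(M)\le\varphi_1(M)\le\frac M{M'}\Big(1+\frac{h_*}{pM'}+\frac1{h_*}\Big)\varphi_0(M).$$
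Each of $1-M'/M$, $1/h_*$ and $h_*/(pM')$ is $O(T^{-1/2})$, which proves the lemma. ∎

**Proof of Theorem 4.3(a).** Apply Lemma B.6 to the row channels, each of which owns its entries in all trained matrices. This compares $S_{\rm iid}$ with a mask that independently keeps *strips*, each consisting of one row group in one column of one matrix.

Now condition on the row groups. The function that $f$ induces on sets of strips is monotone and submodular. Apply Lemma B.6 to the column channels, each of which owns its strips. The tied mask is $S_{\rm tile}$. Averaging over the row groups and combining the two estimates proves the bound.

For sharpness, take one $m\times n$ matrix and
$$f(S)=\sum_i\min\big(|S\cap\text{row }i|,\ pn\big).$$
Fix $p$ and $M$, and let $n\to\infty$. Then $\mathbb Ef(S_{\rm iid})/(pmn)\to1$. With $X\sim\operatorname{Bin}(M,p)$,
$$\frac{\mathbb Ef(S_{\rm tile})}{pmn}=\frac{\mathbb E\min(X,T)}T=1-\frac{\mathbb E|X-T|}{2T}.$$
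For $p\le1/2$, we have $\mathbb E(X-T)^2\ge T/2$ and $\mathbb E(X-T)^4\le4T^2$. Hölder's inequality gives $\mathbb E|X-T|\ge(T/2)^{3/2}/(2T)$, which has order $\sqrt T$. ∎

**Proof of Theorem 4.3(b).** Put $\Sigma=\mathbb E[yy^\top]$, and define the positive semidefinite matrices
$$A_1=J^\top\Sigma J,\qquad A_0=J^\top(I-\Sigma)J+\mu H.$$
For real $u$, let
$$f_u(S)=\log\det\big(I+\lambda^{-1}(A_0+e^uA_1)_{SS}\big).$$
Solving the quadratic problem that defines $\mathcal L$ gives
$$\mathcal L(S)=\operatorname{tr}\Sigma-\operatorname{tr}\Big[\big(\lambda I+(A_0+A_1)_{SS}\big)^{-1}(A_1)_{SS}\Big]=\operatorname{tr}\Sigma-\partial_uf_u(S)\big|_{u=0}.$$
So it suffices to bound $|\delta'(0)|$, where $\delta(u)=\mathbb Ef_u(S_{\rm tile})-\mathbb Ef_u(S_{\rm iid})$.

By Lemma C.2, $f_u$ is monotone and submodular. For $|u|\le1$, subadditivity and Jensen's inequality give $\mathbb Ef_u(S_{\rm iid})\le k(1+\Lambda)$. Part (a) then gives
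$$\max_{u\in[-1,1]}|\delta(u)|\le Ck(1+\Lambda)T^{-1/2}.\tag{6}$$

Let $\sigma_1,\dots,\sigma_{|S|}\ge0$ be the eigenvalues of $(\lambda I+(A_0)_{SS})^{-1}(A_1)_{SS}$. Up to a term independent of $u$,
$$f_u(S)=\sum_j\log(1+e^u\sigma_j).$$
On the complex disc $|u|\le3/2$ we have $\operatorname{Re}e^u>0$. So this expression is analytic there, and its derivative has modulus at most $|S|$. Both masks have expected size $k$, so $|\delta'|\le2k$ on the disc.

By Cauchy's estimate, for $j\ge1$ the $j$-th Taylor coefficient of $\delta$ at $0$ has modulus at most $2k(2/3)^{j-1}$. Hence the Taylor polynomial $P$ of degree $\nu\ge1$ satisfies $|P-\delta|\le6k(2/3)^\nu$ on $[-1,1]$. By Lemma C.3 and (6),
$$|\delta'(0)|=|P'(0)|\le\nu\Big(Ck(1+\Lambda)T^{-1/2}+6k(2/3)^\nu\Big).$$
Take $\nu=\lceil2\log T\rceil$ and enlarge $C$. ∎

**Remark B.7 (A Single Target).** Take linearly independent vectors $y,z_1,\dots,z_n$. Give the entries $(1,j)$ and $(2,j)$ the Jacobian columns $y+z_j$ and $z_j$, and give all other entries the column zero. A mask fits $y$ exactly if and only if it contains both entries for some $j$. For $S_{\rm iid}$, this has probability $1-(1-p^2)^n$. For $S_{\rm tile}$, it has probability at most $1/M+pT$. So one target can separate the two masks when $p^2n$ is large and $pT$ is small.

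## C Auxiliary Results for Proofs

The following facts are standard. The first is a case of the sampling lemma in [17].

**Lemma C.1.** Let $g$ be submodular with $g(\emptyset)=0$, and let $Q$ be partitioned into pieces. If $X$ is a random union of pieces that contains each piece with probability $p$, then $\mathbb Eg(X)\ge p\,g(Q)$.

*Proof.* Order the pieces. By submodularity, $g(X)$ is at least the sum, over the kept pieces, of the marginal value of the piece given all earlier pieces of $Q$. Take expectations. ∎

**Lemma C.2.** If $A\succeq0$, then $S\mapsto\log\det(I+A_{SS})$ is monotone and submodular.

*Proof.* Write $A$ as the Gram matrix of vectors $v_e$. The marginal value of $e\notin S$ is
$$\log\Big(1+v_e^\top\Big(I+\sum_{e'\in S}v_{e'}v_{e'}^\top\Big)^{-1}v_e\Big).$$
This is nonnegative and nonincreasing in $S$. ∎

**Lemma C.3 (Bernstein's Inequality).** A real polynomial $P$ of degree at most $\nu$ satisfies $|P'(0)|\le\nu\max_{[-1,1]}|P|$.
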